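\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Relu}{\operatorname{ReLU}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\rH}{\widetilde{H}}

\begin{document}

\title[Decision regions in width $n+k$]{On the homeomorphism types of decision regions of shallow ReLU neural networks of width $n+k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $F:\R^n\to\R$ be a ReLU neural network with one hidden layer, of dimension $n+k$, whose weight matrix has rank $n$. We prove that every decision region of $F$ is homeomorphic to $(S^s\setminus Z)\times\R^{n-s}$, where $Z$ is a polyhedron in an equatorial sphere of dimension at most $k-1$. Conversely, every such polyhedron occurs, on an open set of parameters, once $s$ and $n-s$ are large. For $k=1$ and $k=2$ we list all the homeomorphism types that occur, in every input dimension. We also compute the homology of a decision region from a polytope of dimension at most $k$. It follows that, for fixed $k$, the largest total Betti number has order $n^{\lfloor k/2\rfloor}$. Torsion first appears at $k=5$.
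\end{abstract}

\maketitle

\section{Introduction}

A neural network used as a binary classifier divides its input space into two parts, and its architecture limits the shapes those parts can take. Given a network map $F:\R^n\to\R$ and a threshold $t$, the parts in question are the \emph{decision regions}
\[
Y_F(t):=F^{-1}((t,\infty)),\qquad N_F(t):=F^{-1}((-\infty,t)).
\]
Grigsby and Lindsey \cite{GL} call the set of their possible homeomorphism types the \emph{topological expressiveness} of the architecture.

The first obstructions come from comparing the width with the input dimension. If $n\ge2$ and no hidden layer has dimension greater than $n$, a nonempty decision region is unbounded \cite{BCS,HS,Johnson}. For one hidden layer of dimension $n$, the decision boundaries are described in \cite{VLL}. For one hidden layer of dimension $n+1$, Grigsby and Lindsey show that a decision region at a transversal threshold has at most one bounded component \cite[Theorem 6]{GL}. Their bound does not depend on $n$, although a generic such network has $2^{n+1}-1$ activation regions. This suggests that the topology is produced only by the neurons in excess of $n$. We therefore ask: \emph{which manifolds can be expressed with $k$ excess neurons, when the input dimension is unrestricted?}

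A network of architecture $(n,n+k;1)$ has the form
\[
F(x)=v_0+\sum_{i=1}^{n+k}v_i\Relu(w_i\cdot x+b_i).
\]
Throughout, $n,k\ge1$. We say that $F$ has \emph{full rank} if $v_1,\dots,v_{n+k}$ are nonzero and the $w_i$ span $\R^n$. Almost every network has full rank. Some such hypothesis is needed, since a network whose weights span a proper subspace is really a network with fewer inputs and a larger excess.

Let $S^s$ be the unit sphere of the $\ell^1$ norm on $\R^{s+1}$, with the usual inclusions $S^0\subset S^1\subset\cdots$. By a \emph{polyhedron} we mean a finite, possibly empty, union of convex polytopes. Our first result is a normal form.

\begin{theorem}\label{thm:normal}
Every decision region of a full rank network of architecture $(n,n+k;1)$, at any threshold, is homeomorphic to
\[
(S^s\setminus Z)\times\R^{n-s}
\]
for some $0\le s\le n$ and some polyhedron $Z\subseteq S^{\min\{s,k-1\}}$.
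\end{theorem}

Say that a space \emph{occurs robustly} in an architecture if it is homeomorphic to $Y_F(t)$ for all parameters and thresholds in some nonempty open set. By the transversality results of \cite{GL}, it is then a decision region of a generic, transversal network at a transversal threshold. In high dimensions, Theorem \ref{thm:normal} is the only restriction.

\begin{theorem}\label{thm:converse}
For every polyhedron $Z\subseteq S^{k-1}$ there is an $s_0$ such that $(S^s\setminus Z)\times\R^{n-s}$ occurs robustly in architecture $(n,n+k;1)$ whenever $s\ge s_0$ and $n-s\ge s_0$.
\end{theorem}

For $k\le2$ we determine the topological expressiveness of full rank networks in every dimension. For $0\le c\le n$, let
\[
M_n(c,r):=(\R^c\setminus\{r\text{ points}\})\times\R^{n-c}
\]
be the complement of $r$ parallel affine subspaces of codimension $c$. In particular $M_n(c,0)=\R^n$ and $M_n(0,1)=\emptyset$.

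\begin{theorem}\label{thm:lists}
Up to homeomorphism, the decision regions of full rank networks are exactly the spaces $M_n(c,r)$ with $0\le c\le n$ and
\begin{enumerate}
\item $0\le r\le1$, in architecture $(n,n+1;1)$;
\item $0\le r\le\min\{c+1,\,n-c+2\}$, in architecture $(n,n+2;1)$.
\end{enumerate}
Each of these spaces occurs robustly.
\end{theorem}

So two excess neurons already give Betti numbers that grow with $n$. The rate of growth for general $k$ is as follows. We use integer coefficients, with $\rH_{-1}(\emptyset)=\mathbb Z$.

\begin{theorem}\label{thm:betti}
Let $F$ be a full rank network of architecture $(n,n+k;1)$ with $p$ positive and $q$ negative output weights. Then $\rH_{p-1-i}(Y_F(t))=0$ unless $0\le i\le k$, and in that range
\[
\rank\rH_{p-1-i}(Y_F(t))\le\min\left\{\binom{2p}{i},\binom{2q+1}{k-i}\right\}.
\]
If $0<i<k\le n$ and $e=\min\{i,k-i\}$, then this rank equals
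\[
\binom{\lfloor (n-k)/2\rfloor+2e-1}{e}
\]
on a nonempty open set of networks and thresholds. Hence, for fixed $k$, the largest total Betti number of a decision region is $\Theta(n^{\lfloor k/2\rfloor})$.

The homology is always torsion-free if $k\le4$. For each $k\ge5$, torsion occurs for all large $n$.
\end{theorem}

Betti numbers have been used to measure expressiveness since \cite{BS}. The upper bounds of Ergen and Grillo \cite{EG} apply at any depth, but they go through the number of linear regions, which here is exponential in $n$. The Morse theory of \cite{GLM} works with flat cells, which include all vertices. A generic network of our architecture has $\binom{n+k}{k}$ vertices, so counting them gives order $n^k$ at best. Theorem \ref{thm:betti} halves this exponent and shows that the result is sharp. For $k\ge3$ we do not determine the leading constant, or exactly which pairs $(s,Z)$ occur for a given $n$.

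Several of our tools have precedents. The proof of Theorem \ref{thm:normal} eliminates variables in which $F$ is convex or concave, as in the saddle point reduction of nonlinear analysis \cite{Amann}. The polytope behind Theorem \ref{thm:betti} comes from Gale duality, which plays a similar role for intersections of quadrics \cite{LdM} and for fewnomials \cite{BihanSottile}. The first step in the proof of Proposition \ref{prop:homology} is a polyhedral case of Toland's duality for differences of convex functions \cite{Toland}. Zhang \cite{Zhang} has shown that this duality preserves homotopy types of sublevel sets. The exponent $\lfloor k/2\rfloor$ and the extremal examples are those of the Upper Bound Theorem for polytopes (see \cite{Ziegler}).

Sections \ref{sec:flat} and \ref{sec:tools} set up notation and collect topological tools. Theorem \ref{thm:normal} is proved in Section \ref{sec:normal} and Theorem \ref{thm:converse} in Section \ref{sec:converse}. Section \ref{sec:homology} proves Theorem \ref{thm:betti}, and Section \ref{sec:app} combines the normal form with the homology computation to prove Theorem \ref{thm:lists}.

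\section{Shallow networks and their flat polytopes}\label{sec:flat}

Let $F$ have full rank and put $m=n+k$. Since $N_F(t)=Y_{-F}(-t)$, it suffices to study $Y_F(t)$. Absorbing $v_0$ into $t$ and $|v_i|$ into $(w_i,b_i)$, we may assume that $v_0=0$ and $v_i=\pm1$. Let $I_\pm=\{i\mid v_i=\pm1\}$, $p=|I_+|$ and $q=|I_-|$. Then $F=f-g$, where
\[
f(x)=\sum_{i\in I_+}\Relu(w_i\cdot x+b_i),\qquad g(x)=\sum_{i\in I_-}\Relu(w_i\cdot x+b_i)
\]
are nonnegative, convex and piecewise linear (PL).

On the activation region with binary label $\theta\in\{0,1\}^m$, the function $F$ is $\sum_i v_i\theta_i(w_i\cdot x+b_i)$. We will use the \emph{fractional} labels for which this expression is constant. Put
\[
E:=\Big\{\lambda\in\R^m\ \Big|\ \sum_iv_i\lambda_iw_i=0\Big\},\qquad \tau(\lambda):=\sum_iv_i\lambda_ib_i\quad(\lambda\in E).
\]
The space $E$ has dimension $k$. Translating the input changes neither $E$ nor $\tau$.

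\begin{definition}
The \emph{flat polytope} of $F$ is $\Lambda:=E\cap[0,1]^m$. For a threshold $t$, set
\begin{align*}
\Lambda_t&:=\{\lambda\in\Lambda\mid\tau(\lambda)\le t\},\\
\partial_+\Lambda_t&:=\{\lambda\in\Lambda_t\mid\lambda_i\in\{0,1\}\text{ for some }i\in I_+\}.
\end{align*}
\end{definition}

We regard $\lambda_1,\dots,\lambda_m,\tau$ as linear forms on $E$. They can be prescribed freely.

\begin{lemma}\label{lem:gale}
Let $\lambda_1,\dots,\lambda_m,\tau$ be linear forms on a $k$--dimensional vector space $E$, with the $\lambda_i$ spanning $E^*$. Let $I_+\sqcup I_-$ be a partition of $\{1,\dots,m\}$. Then these data come from a full rank network of architecture $(m-k,m;1)$.
\end{lemma}

\begin{proof}
Embed $E$ in $\R^m$ by the $\lambda_i$. Choose a linear surjection $L:\R^m\to\R^{m-k}$ with kernel $E$, and extend $\tau$ linearly to $\R^m$. Let $(w_i,b_i)$ be $v_i$ times the value of $(L,\tau)$ on the $i$th basis vector.
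\end{proof}

Near a full rank network, a basis of $E$ can be chosen to depend continuously on the parameters. A small perturbation of the network therefore amounts to a small perturbation of these linear forms on a fixed vector space.

\section{Convex fibers and collapses}\label{sec:tools}

We need two standard ways of producing homeomorphisms.

\begin{lemma}\label{lem:fibers}
Let $X$ be a manifold and let $U\subseteq X\times\R^a$ be open. Suppose the fibers $U_x$ are all nonempty and convex, or all contain $0$ and are star-shaped about it. Then $U\cong X\times\R^a$.
\end{lemma}

\begin{proof}
In the convex case a partition of unity gives a continuous section, and subtracting it reduces us to the star-shaped case. Let $\delta$ be the minimum of $1$ and the distance to the complement of $U$, in a product metric. Consider the continuous map
\[
U\to X\times\R^a,\qquad (x,y)\mapsto\Big(x,\ y\int_0^1\frac{d\rho}{\delta(x,\rho y)}\Big).
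\]
On the ray through a unit vector $u$, it sends radius $R$ to radius $\int_0^Rd\rho/\delta(x,\rho u)$. This is strictly increasing. It is also unbounded, because $\delta\le1$, and because $\delta(x,\rho u)\le R_0-\rho$ if the ray leaves $U$ at radius $R_0$. So the map is a bijection, and it is a homeomorphism by invariance of domain.
\end{proof}

\begin{lemma}\label{lem:collapse}
If $Z\subseteq X\subseteq S^s$ are polyhedra and $X$ collapses to $Z$, then $S^s\setminus X\cong S^s\setminus Z$.
\end{lemma}

\begin{proof}
A regular neighborhood of $X$ is also a regular neighborhood of $Z$. The complement of a polyhedron in $S^s$ is homeomorphic to the complement of any of its regular neighborhoods. See \cite[Chapter 3]{RS}.
\end{proof}

Note also that, for $s\ge k-1$, any homeomorphism of $S^{k-1}$ extends to the join $S^s=S^{k-1}*S^{s-k}$.

\section{A normal form for decision regions}\label{sec:normal}

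Define
\[
V_+:=\{x\mid w_i\cdot x=0\text{ for all }i\in I_-\},\qquad V_-:=\{x\mid w_i\cdot x=0\text{ for all }i\in I_+\}.
\]
Full rank gives $V_+\cap V_-=0$. Choose a splitting $\R^n=V_0\oplus V_+\oplus V_-$, and write $x=(z,x_+,x_-)$. Then
\[
F(x)=f(z,x_+)-g(z,x_-).
\]
Let $a$ and $a'$ be the ranks of the families $(w_i)_{i\in I_+}$ and $(w_i)_{i\in I_-}$. We have $\dim(V_0\oplus V_+)=a$, and
\begin{equation}\label{eq:dim}
d:=\dim V_0=a+a'-n=k-(p-a)-(q-a')\le k.
\end{equation}
Thus $f$ and $g$ share at most $k$ variables. The functions
\[
\bar f(z):=\min_{x_+}f(z,x_+),\qquad \bar g(z):=\min_{x_-}g(z,x_-)
\]
are finite, convex and PL on $V_0$, and the minima are attained.

\begin{proof}[Proof of Theorem \ref{thm:normal}]
Write $Y=Y_F(t)$. The spaces $\R^n$ and $\emptyset$ have the required form, with $s=0$ and $Z$ one or two points. If $p=0$ then $Y$ is open and convex, so assume $p\ge1$.

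\medskip
Step 1: We reduce to the case where $f(z,\cdot)$ tends to infinity along every ray in $V_+$. If this fails, there is a nonzero $u\in V_+$ with $w_i\cdot u\le0$ for all $i\in I_+$. One of these inequalities is strict, since $u\notin V_-$. Hence $F$ is nonincreasing in direction $u$ and tends to $+\infty$ in direction $-u$. Every line parallel to $u$ then meets $Y$ in a nonempty interval, and $Y\cong\R^n$ by Lemma \ref{lem:fibers}.

\medskip
Step 2: We remove $x_-$. The projection of $Y$ to $V_0\oplus V_+$ has convex fibers and image
\[
Y_1:=\{(z,x_+)\mid f(z,x_+)>\bar g(z)+t\}.
\]
So $Y\cong Y_1\times\R^{n-a}$ by Lemma \ref{lem:fibers}.

\medskip
Step 3: If $a=p$, we replace $Y_1$ by a cone. In this case the $w_i$ with $i\in I_+$ are independent, so we may take the origin of $\R^n$ to lie on all the corresponding hyperplanes. Then $f$ is positively homogeneous, and $f-\bar g$ is concave on each closed ray from $0$. If $0\in Y_1$, then $Y_1$ is star-shaped and $Y\cong\R^n$.

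Suppose $0\notin Y_1$. Each ray from $0$ meets $Y_1$ in a possibly empty interval. Applying Lemma \ref{lem:fibers} in polar coordinates, we see that $Y_1$ is homeomorphic to the union $Y_2$ of the open rays that meet it. Write $\bar g(z)+t=\max_{(\mu,c)\in\Pi}(\mu\cdot z+c)$ for a polytope $\Pi$. Since $\bar g(0)+t\ge0$, some point of $\Pi$ has $c\ge0$. Linear programming duality gives
\begin{equation}\label{eq:gamma}
\gamma(z):=\inf_{\rho>0}\frac{\bar g(\rho z)+t}{\rho}=\max\{\mu\cdot z\mid(\mu,c)\in\Pi,\ c\ge0\}.
\end{equation}
So $\gamma$ is PL and positively homogeneous, and $Y_2=\{f(z,x_+)>\gamma(z)\}$.

If $a<p$, we simply put $\gamma=\bar g+t$ and $Y_2=Y_1$.

\medskip
Step 4: We shrink the complement of $Y_2$ into $V_0$. Let
\[
C:=\{z\in V_0\mid\bar f(z)\le\gamma(z)\},
\]
a finite union of closed polyhedral sets. Take a locally finite triangulation of $V_0$ on whose simplices $\bar f$ is affine. At each vertex $z$ choose a minimizer $\xi(z)$ of $f(z,\cdot)$, and extend $\xi$ affinely over simplices. Convexity of $f$ implies $f(z,\xi(z))=\bar f(z)$ for every $z$. Put
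\[
\phi(z,y):=\max\{0,\ f(z,\xi(z)+y)-\gamma(z)\}.
\]
Then $Y_2\cong\{\phi>0\}$, and $\phi(z,0)=0$ exactly when $z\in C$. On each ray from $0$ in $V_+$, the function $\phi(z,\cdot)$ is nondecreasing, and it tends to infinity by Step 1. Therefore
\[
(z,y)\mapsto\Big(z,\ y\int_0^1\phi(z,\rho y)\,d\rho\Big)
\]
maps the part of each open ray where $\phi>0$ bijectively onto the whole open ray. It is thus a continuous bijection from $\{\phi>0\}$ to $(V_0\oplus V_+)\setminus C$, and a homeomorphism by invariance of domain. We have shown that
\[
Y\cong(\R^a\setminus C)\times\R^{n-a},\qquad C\subseteq\R^d\subseteq\R^a.
\]

\medskip
Step 5: We pass to a sphere. If $a=p$, then $C$ is a cone containing $0$. So $\R^a\setminus C\cong(S^{a-1}\setminus Z)\times\R$ with $Z=C\cap S^{d-1}$, and $d-1\le k-1$ by \eqref{eq:dim}.

If $a<p$, then \eqref{eq:dim} gives $d\le k-1$. By central projection, identify $\R^a=\{1\}\times\R^a$ with an open hemisphere of $S^a\subset\R\times\R^a$. Let $D$ be the complementary closed hemisphere. Then $\R^a\setminus C=S^a\setminus(Z\cup D)$, where $Z:=C\cup(D\cap S^d)$ is a polyhedron in $S^d$. The hemisphere $D$ is a cone over the equator, so it collapses to its subcone $D\cap S^d=D\cap Z$. Hence $Z\cup D$ collapses to $Z$, and $\R^a\setminus C\cong S^a\setminus Z$ by Lemma \ref{lem:collapse}.
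\end{proof}

In the main case, $Z$ has a simple description. For a polytope $A$, let $h_A(z)=\max_{\lambda\in A}\lambda\cdot z$ denote its support function.

\begin{corollary}\label{cor:explicit}
Identify $E$ with $\R^k$, and suppose that each of the families $(\lambda_i)_{i\in I_+}$ and $(\lambda_i)_{i\in I_-}$ spans $E^*$. Consider the polytopes
\begin{align*}
A&:=\{\lambda\in E\mid0\le\lambda_i\le1\text{ for }i\in I_+\},\\
B&:=\{\lambda\in E\mid0\le\lambda_i\le1\text{ for }i\in I_-,\ \tau(\lambda)\le t\}.
\end{align*}
Suppose that $B\ne\emptyset$ and that some $\lambda\in E$ has $\lambda_i>0$ for all $i\in I_+$. Then
\[
Y_F(t)\cong(S^{p-1}\setminus Z)\times\R^{n-p+1},\qquad Z=\{z\in S^{k-1}\mid h_A(z)\le h_B(z)\}.
\]
\end{corollary}

\begin{proof}
The spanning hypothesis says that each of the two families of weights is independent. So $a=p$ and $d=k$, and $\lambda\mapsto\sum_{i\in I_+}\lambda_iw_i$ identifies $E$ with $V_0^*$.

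For $u\in V_+$ and $\lambda\in E$ we have $\sum_{i\in I_+}\lambda_iw_i\cdot u=0$. Taking all these $\lambda_i$ positive rules out the exceptional case of Step 1. With the origin chosen as in Step 3, substitute $\Relu(y)=\max_{0\le\theta\le1}\theta y$ and apply linear programming duality. This gives $\bar f=h_A$ and
\[
\bar g(z)+t=\max\{\lambda\cdot z+t-\tau(\lambda)\mid\lambda\in E,\ 0\le\lambda_i\le1\text{ for }i\in I_-\}.
\]
Since $B\neq\emptyset$, we have $0\notin Y_1$, and \eqref{eq:gamma} gives $\gamma=h_B$. Now apply Steps 4 and 5.
\end{proof}

\section{Realizing an arbitrary polyhedron}\label{sec:converse}

We first realize $Z$ exactly, by making $B$ touch the boundary of $A$ from inside. We then thicken $Z$ to obtain a description that survives perturbation.

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Since $S^s\setminus S^{k-1}\cong S^{s-k}\times\R^k$, the case $Z=S^{k-1}$ follows from the case $Z=\emptyset$. Otherwise a PL homeomorphism of $S^{k-1}$ moves $Z$ into an open hemisphere. So we may assume that $Z$ is the central projection of $Z'\times\{1\}$ for a polyhedron $Z'\subset\R^{k-1}$.

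\medskip
Step 1: We construct a network. Choose a simplex $\Delta\supseteq Z'$ with $0$ in its interior. There are convex PL functions $\alpha\ge\beta$ on $\Delta$ which agree exactly on $Z'$. Indeed, if $\delta_1,\delta_2,\dots$ are the $\ell^1$ distances to the polytopes making up $Z'$, then
\[
\min_j\delta_j=\sum_j\delta_j-\max_j\sum_{l\ne j}\delta_l,
\]
and we take $\alpha$ and $\beta$ to be the two terms on the right. If $Z'=\emptyset$, take $\alpha=1$ and $\beta=0$. Triangulate $\Delta$ so that both functions are affine on simplices, and call the vertices $\xi_1,\dots,\xi_{s_0}$.

Let $E=\R^k$ be the space of affine functions $\lambda(\xi)=\lambda\cdot(\xi,1)$ on $\R^{k-1}$, and put $\tau(\lambda)=-\lambda(0)$. Choose $t$ greater than the value of $\tau$ on each of the finitely many affine pieces of $\beta$. Then
\[
B:=\{\lambda\mid\lambda\le\beta\text{ on }\Delta,\ \tau(\lambda)\le t\}
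\]
contains these pieces. It is compact because $0$ is interior to $\Delta$. Adding a constant to $\alpha$ and $\beta$, and subtracting it from $t$, adds that constant to every member of $B$. So we may assume that all members of $B$, and hence also $\beta$ and $\alpha$, are positive on $\Delta$.

Let $s,n-s\ge s_0$, and put $p=s+1$ and $q=n+k-p$. Both are at least $s_0$. Take the forms $\lambda\mapsto\lambda(\xi_j)/\alpha(\xi_j)$ for the positive neurons and the forms $\lambda\mapsto\lambda(\xi_j)/\beta(\xi_j)$ for the negative neurons, repeating forms to reach $p$ and $q$. Lemma \ref{lem:gale} gives a network to which Corollary \ref{cor:explicit} applies, with $B$ as above and
\[
A=\{\lambda\mid0\le\lambda\le\alpha\text{ on }\Delta\}\supseteq B.
\]

\medskip
Step 2: We show that the nonnegative function $h_A-h_B$ vanishes on $S^{k-1}$ exactly along $Z$. If $\xi\in Z'$, then
\[
h_A(\xi,1)\le\alpha(\xi)=\beta(\xi)\le h_B(\xi,1),
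\]
so $h_A=h_B>0$ on $Z$. Conversely, suppose $z\ne0$ and $h_A(z)=h_B(z)$. Then some $\lambda\in B$ maximizes $\lambda\cdot z$ over $A$. Since $\lambda>0$ on $\Delta$, only upper constraints of $A$ are active at $\lambda$. So $z$ is a nonnegative combination of vectors $(\xi_j,1)$ with $\lambda(\xi_j)=\alpha(\xi_j)$. The subset of $\Delta$ where $\lambda=\alpha$ is convex, and it lies in $Z'$ because $\lambda\le\beta\le\alpha$. Hence $z$ is a positive multiple of a point of $Z'\times\{1\}$.

\medskip
Step 3: We thicken $Z$. Triangulate $S^{k-1}$ so that $h_A$ and $h_B$ are affine on simplices. By Step 2, $Z$ is a full subcomplex. Dividing the forms of the positive neurons by $1-\eta$ replaces $A$ with $A'=(1-\eta)A$. For small $\eta>0$, the function $\psi:=h_{A'}-h_B$ is negative at the vertices in $Z$ and positive at all other vertices. So $\{\psi\le0\}$ is a derived neighborhood of $Z$ in $S^{k-1}$, and it collapses to $Z$ \cite[Chapter 3]{RS}. By Corollary \ref{cor:explicit} and Lemma \ref{lem:collapse}, the modified network has the desired decision region.

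\medskip
Step 4: We show that this persists under perturbation. Suppose $\psi(z)=0$, and let $A'_z$ and $B_z$ be the faces on which $\lambda\cdot z$ is maximized. They are disjoint. Indeed, if $\lambda$ were a common point, both support functions would agree with the linear function $\lambda$ on the simplex containing $z$ in its relative interior, and $\psi$ would vanish at a vertex. The two faces lie in one hyperplane orthogonal to $z$, so there is a vector $\zeta\perp z$ with
\begin{equation}\label{eq:separate}
\lambda\cdot\zeta>\mu\cdot\zeta\qquad\text{for all }\lambda\in A'_z,\ \mu\in B_z.
\end{equation}

Pass radially to the round sphere. Condition \eqref{eq:separate} is convex in $\zeta$. It is also preserved by small changes of $z$, $\zeta$ and the two polytopes, since sets of maximizers are upper semicontinuous. A partition of unity and compactness therefore give a smooth vector field $\zeta$, on a neighborhood of $\{\psi=0\}$, which satisfies \eqref{eq:separate} for every pair $(A'',B'')$ sufficiently Hausdorff-close to $(A',B)$.

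For such a pair, $\psi'':=h_{A''}-h_{B''}$ is strictly increasing along the flow of $\zeta$. In particular the flow gives a bicollar of $\{\psi=0\}$. If the pair is close enough, $\psi''$ has the same sign as $\psi$ outside the interior of this bicollar, so it has exactly one zero on each flow segment. Sliding along these segments gives a homeomorphism of $S^{k-1}$ carrying $\{\psi\le0\}$ to $\{\psi''\le0\}$, and this extends to $S^s$.

Finally, $A'$ and $B$ are bounded, and each has a point satisfying all its defining inequalities strictly. So they vary continuously with the network and the threshold, and the hypotheses of Corollary \ref{cor:explicit} persist. The homeomorphism type of $Y_F(t)$ is therefore constant near our example.
\end{proof}

\section{The homology of a decision region}\label{sec:homology}

\subsection{A formula in terms of the flat polytope}

We use the following classical facts; see \cite{Bredon} for the first two and \cite{Bjorner} for the third.
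\begin{itemize}
\item (Alexander duality.) If $K$ is closed in a nonempty open convex set $O\subseteq\R^a$, then $\rH_{a-1-i}(O\setminus K)\cong H^i_c(K)$.
\item (Vietoris--Begle.) A proper surjection of locally compact Hausdorff spaces with contractible fibers induces an isomorphism on compactly supported \v Cech cohomology $H_c^*$.
\item (Nerve theorem.) A union of $N$ convex sets, all open or all polytopes, is homotopy equivalent to its nerve. In particular, its reduced homology in degree $j-1$ has rank at most $\binom Nj$.
\end{itemize}

\begin{proposition}\label{prop:homology}
For every full rank network, every threshold $t$ and every $i$,
\[
\rH_{p-1-i}(Y_F(t))\cong H^i(\Lambda_t,\partial_+\Lambda_t).
\]
\end{proposition}

\begin{proof}
Consider the open set
\[
\mathcal U:=\Big\{(x,u)\in\R^n\times(0,1)^{I_+}\ \Big|\ \sum_{j\in I_+}u_j(w_j\cdot x+b_j)-g(x)>t\Big\}.
\]
Its projections to the two factors have convex fibers, and the first has image $Y_F(t)$. Let $\pi:\R^m\to\R^{I_+}$ be the coordinate projection. By linear programming duality,
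\[
\sup_x\Big(\sum_{j\in I_+}u_j(w_j\cdot x+b_j)-g(x)\Big)=\min\{\tau(\lambda)\mid\lambda\in\Lambda,\ \pi(\lambda)=u\},
\]
where an empty minimum is $+\infty$. So the second projection has image $(0,1)^{I_+}\setminus K$, where $K=\pi(\Lambda_t)\cap(0,1)^{I_+}$. By Lemma \ref{lem:fibers}, both images are homotopy equivalent to $\mathcal U$. Alexander duality now gives $\rH_{p-1-i}(Y_F(t))\cong H^i_c(K)$.

The map $\pi:\Lambda_t\setminus\partial_+\Lambda_t\to K$ is a proper surjection with convex fibers. Hence $H^i_c(K)\cong H^i_c(\Lambda_t\setminus\partial_+\Lambda_t)\cong H^i(\Lambda_t,\partial_+\Lambda_t)$.
\end{proof}

\subsection{Realizing polytopes and bounding Betti numbers}

\begin{lemma}\label{lem:realize}
Let $p+q=n+k$. Let $R$ be a simple $k$--polytope whose facets are labeled positive or negative, with at most $p$ positive facets and between $1$ and $q+1$ negative facets. Let $\partial_+R$ be the union of the positive facets. Then $(\Lambda_t,\partial_+\Lambda_t)\cong(R,\partial_+R)$ on a nonempty open set of thresholds and full rank networks with $|I_+|=p$ and $|I_-|=q$.
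\end{lemma}

\begin{proof}
Write the cone over $R$ as $\widehat R=\{g_0\ge0,\dots,g_m\ge0\}\subset\R^{k+1}$. Here $g_0$ defines a negative facet, each other facet is defined by exactly one $g_i$, with $i\in I_\pm$ according to its label, and the unused $g_i$ are positive on $\widehat R\setminus0$. Choose a point $o$ just beyond a relative interior point of the facet $g_0=0$. Rescale the forms so that $g_0(o)=-1$ and $g_i(o)=1$ for $i\ge1$.

Take a linear form that is positive on $\widehat R\setminus0$ and equals $1$ at $o$, and add $g_0$ to it. The result $\kappa$ is positive on $\widehat R\setminus0$ and vanishes at $o$. For large $T$, the form $\chi=g_1+T\kappa$ satisfies $\chi(o)=1$, and $\chi>g_i$ on $\widehat R\setminus0$ for all $i$.

Let $E$ be the hyperplane $\{\chi=1\}$, viewed as a vector space with origin $o$. The functions $\lambda_i=1-g_i$ and $\tau=-1-g_0$ are linear on $E$. The slice
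\[
\widehat R\cap E=\{\lambda_1\le1,\ \dots,\ \lambda_m\le1,\ \tau\le-1\}
\]
is a projective copy of $R$ on which every $\lambda_i$ is positive. Since it is bounded, the $\lambda_i$ span $E^*$. Lemma \ref{lem:gale} gives a network for which this slice is $\Lambda_{-1}$, with the required positive facets. As $R$ is simple and all redundant inequalities are strict on it, a small perturbation preserves the labeled combinatorial type.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:betti}]
Put $\Lambda_t^\circ=\Lambda_t\setminus\partial_+\Lambda_t$. If this set is empty, all reduced homology vanishes by Proposition \ref{prop:homology}, so assume it is not. We compute $H^i(\Lambda_t,\partial_+\Lambda_t)$ in two ways.

First, this group is $\rH^{i-1}(\partial_+\Lambda_t)$, and $\partial_+\Lambda_t$ is a union of $2p$ polytopes. So it vanishes for $i<0$ and has rank at most $\binom{2p}{i}$.

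Second, $\Lambda_t^\circ$ is closed in the open convex set
\[
O:=\{\lambda\in E\mid0<\lambda_j<1\text{ for }j\in I_+\},
\]
so the same group is $\rH_{k-1-i}(O\setminus\Lambda_t^\circ)$. The set $O\setminus\Lambda_t^\circ$ is the union of $2q+1$ open convex sets, cut from $O$ by $\tau>t$ and by $\lambda_j<0$ or $\lambda_j>1$ for $j\in I_-$. So the group vanishes for $i>k$ and has rank at most $\binom{2q+1}{k-i}$.

For the examples, put $\nu=\lfloor(n-k)/2\rfloor+2e$, and consider the cyclic polytope of dimension $2e$ with $2\nu$ vertices. Any $e$ of its vertices span a face. By Gale's evenness condition, each facet consists of $e$ disjoint pairs of cyclically consecutive vertices \cite[Chapter 0]{Ziegler}, and so has exactly $e$ odd-numbered vertices. Let $R_0$ be the polar polytope, with its odd-numbered facets labeled positive and the others negative. The nerve of the positive facets is the $(e-1)$--skeleton of a simplex with $\nu$ vertices. Thus $H^e(R_0,\partial_+R_0)$ has rank $\binom{\nu-1}{e}$.

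Let $R=R_0\times[0,1]^{k-2e}$. Label all the new facets negative if $i=e$, and all positive otherwise. By the K\"unneth formula, $H^i(R,\partial_+R)$ has rank $\binom{\nu-1}{e}$. The polytope $R$ is simple and has $2\nu+2(k-2e)\le n+k$ facets, so Lemma \ref{lem:realize} applies, with $p$ the number of positive facets. Taking $i=\lfloor k/2\rfloor$ gives the order of growth for $k\ge2$. For $k=1$ the upper bound is already constant.

It remains to consider torsion. By Theorem \ref{thm:normal} and Alexander duality in $S^s$, we have $\rH_j(Y_F(t))\cong\rH^{s-1-j}(Z)$. If $k\le4$ then $Z\subseteq S^3$. The groups $H^0(Z)$ and $H^1(Z)$ are always free, and so are $H^2(Z)\cong\rH_0(S^3\setminus Z)$ and $H^3(Z)\cong\rH_{-1}(S^3\setminus Z)$. If $k\ge5$, apply Theorem \ref{thm:converse} to a PL projective plane $Z\subset S^4$, for which $H^2(Z)=\mathbb Z/2$.
\end{proof}

\section{Topological expressiveness in widths $n+1$ and $n+2$}\label{sec:app}

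The inequality in Theorem \ref{thm:lists} comes from the following fact about polygons.

\begin{lemma}\label{lem:polygon}
Suppose $k=2$ and $\partial_+\Lambda_t$ has $r+1\ge3$ components. Then $r\le p$ and $r\le q+1$.
\end{lemma}

\begin{proof}
Since $\partial_+\Lambda_t$ is a union of faces with at least three components, $\Lambda_t$ is a polygon and $\partial_+\Lambda_t$ lies in its boundary. The cone $E\cap[0,\infty)^m$ is therefore two-dimensional, and it is pointed. Number the neurons so that it is cut out by $\lambda_1\ge0$ and $\lambda_2\ge0$, and use $(\lambda_1,\lambda_2)$ as coordinates on $E$. Every $\lambda_i$ is a nonnegative combination of these two. Consequently,
\begin{equation}\label{eq:corner}
\text{if the line }\lambda_1=1\text{ meets }\Lambda,\text{ then }(1,0)\in\Lambda.
\end{equation}

We first show $r\le p$. The set $\partial_+\Lambda_t$ is the union of the $p$ convex sets $\Lambda_t\cap\{\lambda_i=1\}$, $i\in I_+$, and the set $L$ of points of $\Lambda_t$ where some $\lambda_i$ with $i\in I_+$ vanishes. The zero set in the quadrant of such a $\lambda_i$ is the origin or a half-axis. If $L$ has at most one component, we are done.

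Otherwise both half-axes occur, $\Lambda_t$ meets both, $0\notin\Lambda_t$, and $L$ has two components. In this case we may choose the numbering so that $1\in I_+$. There is a point $(x,0)\in\Lambda_t$ with $0<x\le1$. Since $\tau(x,0)\le t<0$, we get $\tau(1,0)\le t$. By \eqref{eq:corner}, the set $\Lambda_t\cap\{\lambda_1=1\}$ is either empty or meets $L$ at $(1,0)$. So there are again at most $p+1$ components.

We now show $r\le q+1$. Call an edge of $\Lambda_t$ \emph{free} if it is not contained in $\partial_+\Lambda_t$. The complement of $\partial_+\Lambda_t$ in the boundary of the polygon consists of $r+1$ open arcs, and each contains the interior of a free edge. Every free edge lies on one of $q+3$ lines: the two axes, the line $\tau=t$, and the lines $\lambda_j=1$ for $j\in I_-$.

Suppose, for a contradiction, that $r+1\ge q+3$. Then each of these lines carries its own free edge, and a vertex shared by two free edges must lie in $\partial_+\Lambda_t$. Since the axis $\lambda_1=0$ carries a free edge, $1\in I_-$. So $\lambda_1=1$ carries a free edge too, and $(1,0)\in\Lambda$ by \eqref{eq:corner}.

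Case 1: $(1,0)\in\Lambda_t$. This vertex is shared by the free edges on $\lambda_2=0$ and $\lambda_1=1$. So some $\lambda_i=x\lambda_1+y\lambda_2$ with $i\in I_+$ has $x\in\{0,1\}$. If $x=0$, the first edge is not free. If $x=1$, then $\lambda_i\le1$ on the second edge forces $y=0$, and the second edge is not free.

Case 2: $(1,0)\notin\Lambda_t$. Then the free edges on $\tau=t$ and $\lambda_1=1$ share a vertex, which is interior to the edge $\Lambda\cap\{\lambda_1=1\}$ of $\Lambda$. Some $\lambda_i$ with $i\in I_+$ equals $0$ or $1$ at this vertex. Since $0\le\lambda_i\le1$ on $\Lambda$, it takes that value along the whole edge. This again contradicts freeness.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lists}]
Step 1: Every decision region $Y$ is some $M_n(c,r)$. Apply Theorem \ref{thm:normal}, so that $Z\subseteq S^1$. If $Z=\emptyset$, then $s<n$ because $Y$ is open in $\R^n$, and $Y\cong M_n(s+1,1)$. If $Z=S^1$, then $S^s\setminus Z\cong S^{s-2}\times\R^2$, and $Y\cong M_n(s-1,1)$. Otherwise $Z$ is a disjoint union of $r+1\ge1$ arcs and points. It collapses to $r+1$ points, so $Y\cong M_n(s,r)$ by Lemma \ref{lem:collapse}. When $k=1$ we have $Z\subseteq S^0$, and hence $r\le1$.

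The reduced homology of $M_n(c,r)$ is $\mathbb Z^r$, concentrated in degree $c-1$. So for $k\le2$ the homology of a decision region determines its homeomorphism type.

\medskip
Step 2: The inequality holds for $k=2$. It is automatic if $r\le1$. If $r\ge2$, Theorem \ref{thm:betti} shows that the homology sits in degree $p-2$. Thus $p=c+1$ and $q=n-c+1$. By Proposition \ref{prop:homology}, $\partial_+\Lambda_t$ has $r+1$ components. Lemma \ref{lem:polygon} gives $r\le\min\{c+1,n-c+2\}$.

\medskip
Step 3: Every listed space occurs robustly. We obtain $\R^n$ from $q=0$ and $t<0$, and $\emptyset$ from $p=0$ and $t>0$. For $r=1$ and $c\ge1$, apply Lemma \ref{lem:realize} with $p=c$ to a $k$--simplex all of whose facets are negative. Proposition \ref{prop:homology} then gives reduced homology $\mathbb Z$ in degree $c-1$.

Now let $k=2$ and $2\le r\le\min\{c+1,n-c+2\}$. Put $p=c+1\ge r$ and $q=n-c+1\ge r-1$. Choose angles $0=\theta_1<\dots<\theta_{2r-1}=\pi/2$, and on $E=\R^2$ set
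\[
\lambda_i(x,y)=x\cos\theta_i+y\sin\theta_i.
\]
Put $1$ and the even indices in $I_+$, and put $3,5,\dots,2r-1$ in $I_-$. This uses $r$ positive and $r-1$ negative neurons. Give each remaining neuron a small positive multiple of $\lambda_2$, and apply Lemma \ref{lem:gale} with $\tau=\lambda_1+\lambda_2$.

The polygon $\Lambda$ is circumscribed about a quarter of the unit disk. For $t$ slightly less than $2$, the inequality $\tau\le t$ cuts off only the corner $\lambda_1=\lambda_2=1$. In cyclic order, the edges of $\Lambda_t$ then lie on the lines
\[
\lambda_{2r-1}=0,\quad\lambda_1=1,\quad\tau=t,\quad\lambda_2=1,\quad\lambda_3=1,\quad\dots,\quad\lambda_{2r-1}=1,\quad\lambda_1=0.
\]
The set $\partial_+\Lambda_t$ is the union of the second, fourth, sixth, \dots\ of these edges, so it has $r+1$ components. This description survives small perturbations: the origin remains a vertex between the edges on $\lambda_1=0$ and $\lambda_{2r-1}=0$, and exactly two constraints are active at every other vertex. By Proposition \ref{prop:homology}, the reduced homology of $Y_F(t)$ is $\mathbb Z^r$ in degree $p-2=c-1$. So $Y_F(t)\cong M_n(c,r)$ by Step 1.
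\end{proof}

\begin{remark}
For full rank networks, Theorem \ref{thm:lists} recovers \cite[Theorem 6]{GL}, with no condition on the threshold. Suppose $Y_F(t)$ had two bounded components. For $t'$ slightly greater than $t$, the set $\{F\ge t'\}$ would contain two disjoint nonempty compact subsets that are open in it. By Alexander duality, $\rH_{n-1}(N_F(t'))$ would have rank at least $2$, which is impossible in width $n+1$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Amann} H. Amann, \emph{Saddle points and multiple solutions of differential equations}, Math. Z. 169 (1979), 127--166.

\bibitem{BCS} H.-P. Beise, S. Dias Da Cruz and U. Schr\"oder, \emph{On decision regions of narrow deep neural networks}, Neural Networks 140 (2021), 121--129.

\bibitem{BS} M. Bianchini and F. Scarselli, \emph{On the complexity of neural network classifiers: a comparison between shallow and deep architectures}, IEEE Trans. Neural Netw. Learn. Syst. 25 (2014), 1553--1565.

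\bibitem{BihanSottile} F. Bihan and F. Sottile, \emph{New fewnomial upper bounds from Gale dual polynomial systems}, Mosc. Math. J. 7 (2007), 387--407.

\bibitem{Bjorner} A. Bj\"orner, \emph{Topological methods}, in Handbook of Combinatorics, Elsevier, 1995, 1819--1872.

\bibitem{Bredon} G. E. Bredon, \emph{Sheaf Theory}, 2nd ed., Springer, 1997.

\bibitem{EG} E. Ergen and M. Grillo, \emph{Topological expressivity of ReLU neural networks}, COLT 2024; arXiv:2310.11130.

\bibitem{GL} J. E. Grigsby and K. Lindsey, \emph{On transversality of bent hyperplane arrangements and the topological expressiveness of ReLU neural networks}, arXiv:2008.09052.

\bibitem{GLM} J. E. Grigsby, K. Lindsey and M. Masden, \emph{Local and global topological complexity measures of ReLU neural network functions}, arXiv:2204.06062.

\bibitem{HS} B. Hanin and M. Sellke, \emph{Approximating continuous functions by ReLU nets of minimal width}, arXiv:1710.11278.

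\bibitem{Johnson} J. Johnson, \emph{Deep, skinny neural networks are not universal approximators}, ICLR 2019.

\bibitem{LdM} S. L\'opez de Medrano, \emph{Topology of the intersection of quadrics in $\R^n$}, in Algebraic Topology (Arcata, 1986), Lecture Notes in Math. 1370, Springer, 1989, 280--292.

\bibitem{RS} C. P. Rourke and B. J. Sanderson, \emph{Introduction to Piecewise-Linear Topology}, Springer, 1972.

\bibitem{Toland} J. F. Toland, \emph{Duality in nonconvex optimization}, J. Math. Anal. Appl. 66 (1978), 399--415.

\bibitem{VLL} J. Vallin, K. Larsson and M. G. Larson, \emph{The geometric structure of fully-connected ReLU layers}, arXiv:2310.03482.

\bibitem{Zhang} D. Zhang, \emph{Hidden critical and Morse equivalence behind duality, and interconnections among hypergraph $p$-Laplacians, zonotope, eigenproblems and Cheeger constants}, arXiv:2606.27004.

\bibitem{Ziegler} G. M. Ziegler, \emph{Lectures on Polytopes}, Springer, 1995.

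\end{thebibliography}

\end{document}
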